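# Asynchronous Decentralized Optimization with Constraints: Near-Optimal Speeds of Convergence on Directed Graphs without a Leader

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $M$ agents on a directed network that minimize a sum of private smooth convex functions over an intersection of private convex sets. Their speeds vary, and their messages can be late or lost. For this problem, Shahriari-Mehr and Panahi (2024) obtain an $O(1/\sqrt K)$ optimality gap under a spectral hypothesis and a small-delay hypothesis. We give a deterministic, leaderless algorithm that needs neither. Under any bounded delays, its optimality gap is $O(1/K)$ and its squared consensus error is $O(1/K^2)$. For an arbitrary pattern of speeds, delays and losses, we define a number $D$, the depth of the pattern. After an initial phase, the optimality gap and the consensus error are both $O(\log M/D)$. Every span method has worst-case errors $\Omega(1/D)$ on that same pattern, even if it knows the pattern in advance.

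## 1 Introduction

Let $M\ge2$ agents be joined by one-way links. Agent $v$ alone knows a function $f^v$ and a set $S^v$, and together the agents must solve

$$
\min_{x\in\mathbb R^m}\ \frac1M\sum_{v=1}^M f^v(x)\qquad\text{s.t.}\qquad x\in\bigcap_{v=1}^M S^v. \tag{P}
$$

A synchronous method moves at the pace of the slowest agent. An asynchronous method tries to avoid this, but it must work with outdated information, and different agents hold different information.

Shahriari-Mehr and Panahi (2024) propose ASY-DAGP for this setting. Their Theorem 1 assumes that certain matrices are *proper* and that a *delay response* is small. Once every agent has made $K$ iterations, it bounds the optimality gap by $O(1/\sqrt K)$ and the squared consensus error by $O(1/K)$. The guarantee is therefore still paced by the slowest agent. We improve both exponents, remove both hypotheses, and determine up to a logarithm how much slow agents and links must cost.

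**Algorithmic contribution:** We introduce asynchronous quorum averaging and gradient projection (ASY-QGP). All agents follow the same deterministic rule. They need no delay bound, and they never have to agree exactly on an iterate. A change of algorithm is necessary, because ASY-DAGP can diverge on a directed triangle whatever its parameters are (Proposition 1). The price is that our messages are longer.

**Theoretical contribution:** We prove upper and lower bounds that match within $O(\log M)$ on *each individual* pattern of asynchrony, on every directed network. The exponent $1/K$ is known in more benign settings (Section 6). To our knowledge, a guarantee that is near-optimal pattern by pattern is new for (P).

**Paper organization:** Section 2 describes the model and the algorithm, Section 3 states the guarantees, and Section 4 outlines their proof. Section 5 gives examples and Section 6 discusses earlier work. Complete proofs are in the supplementary material.

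## 2 Methodology

### 2.1 Problem setup

1. Each $f^v$ is convex and $L$-smooth, with $L>0$.
2. Each $S^v$ is closed and convex.
3. There are a feasible $x^*$ and vectors $g^v\in\nabla f^v(x^*)+\partial I_{S^v}(x^*)$ with $\sum_vg^v=0$. Here $\partial I_S$ is the normal cone of $S$.
4. The agents know $M$ and their own labels. They start from a common point, taken as the origin.
5. In an *iteration*, an agent reads the messages that have arrived, computes, and broadcasts to its out-neighbors.
6. Iteration lengths, delays and losses are arbitrary. Finitely many iterations end in any bounded interval. Breaking ties, we assume that they end at distinct times.

The record of all iterations and deliveries is the *schedule*. Write $e\preceq e'$ if iteration $e$ equals $e'$ or can influence it through delivered messages and local memory (Lamport, 1978). An iteration lies in a time interval if it ends there.

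Fix $R,\sigma>0$ with $\|x^*\|\le R$ and $\frac1M\sum_v\|g^v\|^2\le\sigma^2$. The heterogeneity constant $C_2$ of Shahriari-Mehr and Panahi corresponds to $\sqrt M\sigma$. For outputs $\hat x^v\in S^v$ with mean $\bar x$, set

$$
\mathrm{Gap}=\frac1M\sum_v\big(f^v(\hat x^v)-f^v(x^*)\big),\qquad
\mathrm{Con}^2=\frac1M\sum_v\|\hat x^v-\bar x\|^2 .
$$

These also control feasibility, since $\operatorname{dist}^2(\bar x,S^v)\le\|\hat x^v-\bar x\|^2\le M\,\mathrm{Con}^2$.

### 2.2 ASY-QGP algorithm

Each agent passes through *rounds* $0,\dots,K$ and issues one *record* per round. In an iteration, it stores the records it has received, executes as many further rounds as it may, and broadcasts its store. Whoever holds a record therefore holds everything its author held when issuing it.

The step size is $\mu$. Put $\eta=\theta\mu$, where $\theta$ is a small universal constant, and define

$$
A_k=(k+1)^2,\qquad \alpha_k=A_k-A_{k-1},\qquad \pi(\ell)=\frac1{(2\ell\log_22\ell)^2},
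$$

$$
H=4\lceil\sqrt M\rceil+8,\qquad \kappa_\ell=\frac{\pi(\ell)}{\sum_{i=1}^H\pi(i)}\quad(1\le\ell\le H).
$$

The *state* of agent $u$ after round $k$ consists of vectors $x^u_k$, $G^u_k$ and a list of $H$ further vectors.

Agent $v$ uses its private data only in certain rounds $0=p^v_0<p^v_1<\cdots$, the last of which is $K$. In round $k=p^v_j$ it computes its $j$th *answer*

$$
\hat x^v_j=\mathrm P_{S^v}\!\big(x^v_k-\mu\nabla f^v(x^v_k-\mu y^v_{j-1})\big),\qquad
y^v_j=\frac{x^v_k-\hat x^v_j}\mu,\qquad \Delta^v_j=y^v_j-y^v_{j-1}. \tag{1}
$$

Here $y^v_{-1}=0$ and $p^v_{-1}=-1$. The output $\hat x^v$ is the point computed in round $K$.

**Algorithm 1 (ASY-QGP at agent $u$).** In round $0$, set the state to zero, put $s^u_0(v)=0$ for all $v$, answer, and issue a record. Round $k=1,\dots,K$ has six steps.

1. *Gate.* Proceed only if $u$ holds all $M$ records of round $\lfloor k/2\rfloor$ and, for each $1\le\ell\le k$, lacks at most $M\pi(\ell)$ records of round $k-\ell$. The *quorum* $N^u_k$ is the set of agents whose round-$(k-1)$ record $u$ holds, so $|N^u_k|\ge3M/4$. Let $s^u_k(v)$ be the latest round below $k$ for which $u$ holds a record of $v$.
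2. *Confirm.* Let $c^u_k(v)$ be the largest $c$ such that more than $M/2$ agents $w\in N^u_k$ have $s^w_{k-1}(v)\ge c$. Answer $j$ of $v$ is *confirmed* once $c^u_k(v)\ge p^v_j$. Let $r^u_{vj}$ be the first round in which this happens.
3. *Estimate.* Summing over confirmed answers, compute
$$
G^u_k=\frac1M\sum_{v,j}\min\big\{A_k-A_{p^v_{j-1}},\ 2\big(A_k-A_{r^u_{vj}-1}\big)\big\}\,\Delta^v_j. \tag{2}
$$
4. *Average and move.* Let $(\tilde x,\tilde G,\tilde z_1,\dots,\tilde z_H)$ be the mean of the round-$(k-1)$ states of $N^u_k$. Compute
$$
z=\sum_{\ell=1}^H\kappa_\ell\tilde z_\ell-\eta\,(G^u_k-\tilde G),\qquad x^u_k=\frac{A_{k-1}\tilde x+\alpha_kz}{A_k}. \tag{3}
$$
The new list is $(z,\tilde z_1,\dots,\tilde z_{H-1})$.
5. *Answer* by (1) if $u$ has confirmed its own previous answer, or if $k=K$.
6. *Issue a record* containing the state, the numbers $s^u_k(\cdot)$, and the answer if there is one.

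Apart from the answers of rounds $0$ and $K$, an iteration uses at most one gradient and one projection. This is because confirming an answer given after round $0$ needs a reply from another agent.

## 3 Convergence guarantees

Throughout, $C$ denotes a universal constant whose value may change from line to line.

**Definition 1 (Depth).** A *relay* is a finite sequence $(U_1,\dots,U_n)$, $n\ge1$, of nonempty sets of agents. Its *cost* is $\sum_i\sqrt{M/|U_i|}$. It is *realized* in an interval if the interval contains iterations $e_1\preceq\dots\preceq e_n$ such that $e_i$ belongs to an agent of $U_i$. The *depth* $D(s,t)$ is the least cost of a relay that is not realized in $(s,t]$. We write $D(T)=D(0,T)$.

Under this definition, a bottleneck caused by few agents counts as less severe than one caused by many.

**Theorem 1 (Rates of convergence).** *There is a universal $\theta>0$ such that the following holds for every schedule, every $K\ge1$ and every $0<\mu\le1/(8L)$.*

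*(a) When all agents have finished round $K$,*

$$
\mathrm{Con}\le2\mu\sigma+\frac{CR}K,\qquad|\mathrm{Gap}|\le C\Big(\frac{R^2}{\mu K^2}+\mu\sigma^2\Big).
$$

*In particular, $\mu=\min\{1/(8L),\,R/(\sigma K)\}$ gives*

$$
\mathrm{Con}\le\frac{CR}K,\qquad|\mathrm{Gap}|\le C\Big(\frac{\sigma R}K+\frac{LR^2}{K^2}\Big). \tag{4}
$$

*(b) Suppose that every agent starts no later than its first iteration after time $s$. Then all agents finish round $K$ by any time $t$ with $D(s,t)\ge C(K+\sqrt M)\log M$.*

The horizon need not be known. Let each agent run the algorithm successively with $K=2^i\lceil\sqrt M\rceil$, $i=0,1,\dots$, using the step size of (4) and continuing to forward earlier records.

**Corollary 1 (Every schedule).** *If $D=D(T)\ge C\sqrt M\log M$, then the last run that all agents have finished by time $T$ satisfies*

$$
\mathrm{Con}\le\frac{CR\log M}D,\qquad|\mathrm{Gap}|\le C\Big(\frac{\sigma R\log M}D+\frac{LR^2\log^2M}{D^2}\Big).
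$$

**Definition 2 (Span methods).** In a *span method*, agent $v$ starts from $0$. It forms linear combinations of the vectors it has formed or received, and it applies $\nabla f^v$ and $\mathrm P_{S^v}$ to such vectors, any finite number of times per iteration. Its output is such a vector and lies in $S^v$. The method may know $L,R,\sigma$ and the whole schedule. Otherwise it learns about the instance only through these two operations.

ASY-QGP is a span method, and so is ASY-DAGP started at the origin.

**Theorem 2 (Lower bound).** *Fix a schedule, a time $T$ and $R,\sigma>0$. There are two instances, with linear objectives and affine constraints, such that the outputs formed by time $T$ by any span method satisfy*

$$
\mathrm{Con}\ge\frac R{20\,D(T)}\ \text{ on both},\qquad|\mathrm{Gap}|\ge\frac{\sigma R}{20\,D(T)}\ \text{ on at least one}.
$$

*For randomized methods, the second bound holds in expectation.*

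**Remark 1.** The consensus bound and the leading term of the gap bound in Corollary 1 are thus optimal within $O(\log M)$. Uniform convergence is possible exactly when $D(T)\to\infty$. Theorem 1 holds for each realized schedule, so an adversary may choose the delays after reading the messages.

**Remark 2.** Knowing $R/\sigma$ affects only the constants. Any $\mu=\min\{1/(8L),c/K\}$ with fixed $c>0$ gives errors $O(1/K)$.

**Remark 3.** We count time and oracle calls, but not bandwidth. The gate keeps all agents within $\lceil\sqrt M\rceil$ rounds of each other, so only the last $O(\sqrt M)$ rounds of records need forwarding. A message then has $\mathrm{poly}(M)$ vectors, whereas a message of ASY-DAGP has two. ASY-DAGP also does not need item 4 of the setup.

## 4 Proof outline of Theorem 1

### 4.1 Accuracy

A suitably weighted mean of the states follows a single accelerated recursion, although no agent can compute this mean. The recursion yields two negative terms. One, $Y$, measures how much successive answers change. The other, $V$, measures how much the trajectory moves on all time scales up to $H$.

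These terms pay for two errors.

- *Lateness.* By (2), a late answer is applied at twice the usual rate until it has its full weight. The gate limits the number of late answers on every time scale, and the resulting error is at most $C\sqrt{YV}$.
- *Disagreement.* By the majority rule, all agents confirm an answer within one round of each other. Their estimates therefore differ little, and quorum averaging shrinks past differences geometrically. The resulting error is at most $C\theta^2\mu Y$.

Appendix B gives the details.

### 4.2 Time

Depth directly controls only communication between large *sets*, whereas the gate requires a *single* agent to hear from most agents. Lemma 3 bridges the two: in an interval of depth $C\log M$, most agents reach half of the network and are reached by half of it. This produces a sequence of well-connected agents, used only in the analysis, along which the rounds advance. Appendix C gives the details.

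## 5 Examples

The examples are analytical, and we report no numerical experiments. Say that $u$ *reaches* $v$ in an interval if $(\{u\},\{v\})$ is realized there.

**First example: bounded delays.** Here the factor $\log M$ disappears.

**Corollary 2.** *Suppose that each $u$ reaches each $v$ in every interval of length $\tau_u+\tau_v$. Put $\bar\tau=(\frac1M\sum_v\tau_v^3)^{1/3}$ and $\tau_{\max}=\max_v\tau_v$. Then all agents finish round $K$ by time*

$$
C\big(\bar\tau K+\tau_{\max}\log(2\tau_{\max}/\bar\tau)\big).
$$

*This remains true if the time of an iteration is taken to be its local index.*

Local indices are the convention of Shahriari-Mehr and Panahi. Suppose that the graph is strongly connected. Suppose also that on each link, for every $i$, some message sent at iteration $i$ or later is read by iteration $i+B$, where $B\ge1$ is arbitrary. Then we may take $\tau_v=B\operatorname{diam}$, where $\operatorname{diam}$ is the diameter of the graph. So $n$ iterations per agent give

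$$
|\mathrm{Gap}|=O(1/n),\qquad \mathrm{Con}^2=O(1/n^2),
$$

in place of $O(1/\sqrt n)$ and $O(1/n)$.

**Second example: one straggler.** Take a complete graph with instant delivery. Iterations last one time unit, except at one unknown agent, where they last $\sqrt M$. Each set of a relay is served within three times its cost, so $D(T)\ge T/3$. Corollary 1 gives $\mathrm{Con}=O(R\log M/T)$.

A barrier after each iteration allows only $n\le T/\sqrt M+1$ iterations per agent. A relay of $n+1$ sets alternating between two halves of the network is then not realized. By Theorem 2, every such synchronous span method has worst-case $\mathrm{Con}=\Omega(R\sqrt M/T)$ for $T\ge\sqrt M$.

**Third example: a directed triangle.** The hypotheses of the earlier theorem cannot simply be dropped.

**Proposition 1.** *On the directed 3-cycle, let both gossip matrices of ASY-DAGP be positive multiples of the Laplacian, and fix any of its parameter values $\mu,\rho,\alpha,\eta>0$ and $\gamma<1$. There are three planes $S^v$ through the origin of $\mathbb R^4$ and initial points such that, with $f^v=0$ and no delays, the consensus error of its time averages is unbounded.*

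## 6 Related works

**Synchronous optimization algorithms:** DAGP (Shahriari-Mehr and Panahi, 2022) is the synchronous predecessor of ASY-DAGP and has the same stated rates. With private constraints, Aybat and Yazdandoost Hamedani (2016) reach accuracy $\epsilon$ in $O(1/\epsilon)$ communication rounds on static undirected graphs, and in slightly more on time-varying graphs. On directed graphs, Khatana and Salapaka (2020) obtain $O(1/k)$ in outer iterations, with an extra factor $\log k$ in communication. Our underlying recursion is an accelerated quadratic penalty method, in the tradition of Nesterov (2005) and Li et al. (2020).

**Asynchronous optimization algorithms:** Jiang et al. (2021) obtain $O(1/k)$ in outer iterations on directed graphs, using inner consensus loops under bounded delays. Pang (2018) handles unreliable directed links for strongly convex problems. Even et al. (2021) prove asynchronous speedups for smooth strongly convex problems on undirected graphs.

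The closest work in technique is Zhang and Jaillet (2025). Their primal-dual blocks are updated with prescribed periods, and their rates depend on an average of the periods. The mixture of past proximal centers in (3) is their idea. In our setting there is no common clock, the schedule is unknown, and the agents hold conflicting views.

Other ingredients also have precedents. Correcting an old gradient when its replacement arrives is related to gradient extrapolation (Lan and Zhou, 2018). The gate refines bounded staleness (Ho et al., 2013). Quorum averaging comes from approximate agreement (Dolev et al., 1986), and majority confirmation comes from reliable broadcast (Bracha, 1987).

**Lower bounds:** Splitting a chain of coordinates among agents follows Arjevani and Shamir (2015) and Scaman et al. (2017). Bounds tied to a given computation pattern appear, for stochastic problems, in Woodworth et al. (2018) and Tyurin (2024).

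## 7 Conclusion

After an initial phase, the depth of a schedule determines the best leading-order rate of span methods for (P) up to $O(\log M)$, and one deterministic leaderless algorithm attains this rate. We do not know whether the logarithm or the initial phase can be removed, or how much of the guarantee survives with short messages.

# Supplementary Material

## A Mathematical notation

We omit the label $v$ of the answering agent when it is clear. We write $\mathbb S[\cdot]=\frac1M\sum_v\sum_j(\cdot)$ for the normalized sum over all answers, and $(a)_+=\max\{a,0\}$.

If $j$ is the last answer of an agent, put $p_{j+1}=K$. If $u$ has not confirmed answer $j$ by round $K$, put $r^u_j=K+1$. The *window* of answer $j$ is

$$
I_j=\{p_{j-1}+1,\dots,p_{j-1}+2d_j\},\qquad d_j=p_{j+1}-p_{j-1}.
$$

All windows lie in $[0,K']$, where $K'=2K+1$.

The function $\pi$ is decreasing, with $\pi(1)=\frac14$ and $\pi(\ell)/16\le\pi(2\ell)\le\pi(\ell)/4$. Dyadic grouping gives $\sum_\ell\ell\pi(\ell)\le\frac14\sum_{i\ge1}i^{-2}<\frac12$. Hence

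$$
\kappa_\ell\ge\pi(\ell),\qquad\sum_\ell\ell\kappa_\ell\le2. \tag{5}
$$

Lemmas 1–3 are stated and proved at the end.

## B Convergence analysis

We prove Theorem 1(a). Until $\theta$ is fixed in step five, no constant $C$ depends on it.

### Step one: a virtual trajectory

For $k\ge-1$, define the full weight of answer $j$ and its deficit at agent $u$ by

$$
a_j(k)=(A_{\min\{k,K\}}-A_{p_{j-1}})_+,\qquad\lambda^u_j(k)=\big(a_j(k)-2(A_k-A_{r^u_j-1})_+\big)_+ .
$$

Then (2) reads $G^u_k=\mathbb S[(a_j(k)-\lambda^u_j(k))\Delta_j]$. This expression vanishes for $k\le0$, and we take it as the definition of $G^u_k$ for $k>K$.

Let $W_k$ be the row-stochastic matrix of the averaging in round $k$. Let $\omega_k$ be the uniform probability vector for $k\ge K$, and put $\omega_{k-1}^T=\omega_k^TW_k$ for $1\le k\le K$. Set $G_k=\sum_u\omega_k(u)G^u_k$, and $x_k=\sum_u\omega_k(u)x^u_k$ for $k\le K$.

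The update (3) is linear and is the same at every agent. The $\omega_k$-weighted mean of the states therefore obeys

$$
z_k=\sum_\ell\kappa_\ell z_{k-\ell}-\eta(G_k-G_{k-1}),\qquad A_kx_k=\sum_{i=0}^k\alpha_iz_i, \tag{6}
$$

with $z_k=G_k=0$ for $k\le0$. Extend $z_k$ up to $K'$ by the first equation, and put

$$
V=\sum_{k=1}^{K'}\sum_\ell\kappa_\ell\|z_k-z_{k-\ell}\|^2,\qquad Y=\mathbb S\big[A_{p_j}\|\Delta_j\|^2\big],\qquad E=\sum_{k=0}^KA_k\max_u\|x^u_k-x_k\|^2 .
$$

Apply the identity $2\langle z'-z,z-x^*\rangle=\|z'-x^*\|^2-\|z-x^*\|^2-\|z-z'\|^2$ with $z=z_k$ and $z'=z_{k-\ell}$. For each $\ell$, the first two terms telescope to at most $\ell R^2$. By (5) and (6),

$$
\sum_{k=0}^{K'}\langle G_k-G_{k-1},z_k-x^*\rangle\le\frac{R^2}\eta-\frac V{2\eta}. \tag{7}
$$

### Step two: the inequality of one agent

Fix an agent, and let $\tilde q=x^v_{p_j}-\mu y_{j-1}$ be the point at which (1) takes the gradient. Then $\hat x_j-\tilde q=-\mu\Delta_j$, and $y_j-\nabla f(\tilde q)$ is normal to $S$ at $\hat x_j$. Smoothness, convexity and $L\mu\le1/8$ give

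$$
f(\hat x_j)\le f(x)+\langle y_j,\hat x_j-x\rangle+\frac\mu{16}\|\Delta_j\|^2\qquad(x\in S). \tag{8}
$$

Put $e_j=x^v_{p_j}-x_{p_j}$, so that $\hat x_j=x_{p_j}+e_j-\mu y_j$. Define

$$
\Psi_j=f(\hat x_j)-f(x^*)+\frac\mu2\|y_j\|^2-\langle y_j,e_j\rangle,\qquad
Q_j=\sum_{k=p_{j-1}+1}^{p_j}\alpha_k\langle y_j,z_k-x^*\rangle .
$$

Write $A=A_{p_{j-1}}$ and $A'=A_{p_j}$. Add (8) at $x=\hat x_{j-1}$ with weight $A$ to (8) at $x=x^*$ with weight $A'-A$. Using (6) and $2\langle y_j,y_{j-1}\rangle=\|y_j\|^2+\|y_{j-1}\|^2-\|\Delta_j\|^2$, we obtain

$$
A'\Psi_j\le A\Psi_{j-1}+Q_j-A\langle\Delta_j,e_{j-1}\rangle+\mu\Big(\frac{A'}{16}-\frac A2\Big)\|\Delta_j\|^2-\frac\mu2(A'-A)\|y_j\|^2 .
$$

For $j=0$ we have $A=0$ and $\Delta_0=y_0$, so the terms after $Q_0$ total at most $-\frac\mu{32}A'\|\Delta_0\|^2$.

For $j\ge1$, Lemma 1(b) gives $A'\le4A$. Also $|\langle\Delta_j,e_{j-1}\rangle|\le\frac\mu8\|\Delta_j\|^2+\frac2\mu\|e_{j-1}\|^2$. So the terms after $Q_j$ total at most $-\frac\mu{32}A'\|\Delta_j\|^2+\frac2\mu A\|e_{j-1}\|^2$.

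For the last answer,

$$
\Psi_j+\frac{\|e_j\|^2}{2\mu}=f(\hat x_j)-f(x^*)+\frac{\|\hat x_j-x_K\|^2}{2\mu}.
$$

Sum over $j$ and average over the agents. Since $\mathrm{Con}^2\le\frac1M\sum_v\|\hat x^v-x_K\|^2$,

$$
A_K\Big(\mathrm{Gap}+\frac{\mathrm{Con}^2}{2\mu}\Big)\le\mathbb S[Q_j]-\frac\mu{32}Y+\frac2\mu E. \tag{9}
$$

### Step three: the cost of lateness

The deficits have three properties.

- We have $\lambda^u_j(k)=0$ for $k\le p_{j-1}$ and for $k\ge p_{j-1}+2d_j$. In the second range, convexity gives $A_k+A_{p_{j-1}}\ge2A_{p_{j+1}}$, and Lemma 1(a) gives $r^u_j-1\le p_{j+1}$.
- We have $|\lambda^u_j(k)-\lambda^u_j(k-1)|\le2\alpha_k$, directly from the definition.
- We have $|\lambda^u_j(k)-\lambda^w_j(k)|\le2\alpha_k$ for $k\ge0$, because $|r^u_j-r^w_j|\le1$ by Lemma 1(a).

Let $\lambda_j(k)=\sum_u\omega_k(u)\lambda^u_j(k)$ and $\lambda_j(-1)=0$. The increments $\lambda_j(k)-\lambda_j(k-1)$ vanish outside $I_j$ and sum to zero. On $I_j$ their size is at most $4\alpha_k\le32\sqrt{A_{p_j}}$, by Lemma 1(b).

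Since $y_j=\Delta_0+\dots+\Delta_j$,

$$
\sum_jQ_j=\sum_j\sum_{k=0}^{K'}\big(a_j(k)-a_j(k-1)\big)\langle\Delta_j,z_k-x^*\rangle .
$$

Hence $\mathbb S[Q_j]$ equals the left side of (7) plus $\mathbb S[\langle\Delta_j,X_j\rangle]$, where

$$
X_j=\sum_{k\in I_j}\big(\lambda_j(k)-\lambda_j(k-1)\big)(z_k-\bar z_j)
$$

and $\bar z_j$ is the mean of $z_k$ over $I_j$. By Cauchy–Schwarz,

$$
\frac{\|X_j\|^2}{A_{p_j}}\le C|I_j|\sum_{k\in I_j}\|z_k-\bar z_j\|^2=C\sum_{k<k'\text{ in }I_j}\|z_{k'}-z_k\|^2 .
$$

By Lemma 1(c), a pair $k<k'$ lies in at most $CM\pi(k'-k)$ windows, and in none if $k'-k\ge H$. With (5), this gives $\mathbb S[\|X_j\|^2/A_{p_j}]\le CV$. Therefore

$$
\mathbb S[Q_j]\le\frac{R^2}\eta-\frac V{2\eta}+C\sqrt{YV}\le\frac{R^2}\eta+C\eta Y. \tag{10}
$$

### Step four: the cost of disagreement

Let $\delta_k=\max_{u,w}\|G^u_k-G^w_k\|$. The first and third properties above give $\delta_k\le C\,\mathbb S[\mathbf 1_{k\in I_j}\sqrt{A_{p_j}}\|\Delta_j\|]$. Thus

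$$
\delta_k^2\le C\,\mathbb S\big[\mathbf 1_{k\in I_j}|I_j|\big]\cdot\mathbb S\Big[\mathbf 1_{k\in I_j}\frac{A_{p_j}\|\Delta_j\|^2}{|I_j|}\Big].
$$

The first bracket is at most $C\sum_\ell\pi(\ell)\le C$, by Lemma 1(c). Summing over $k$ yields $\sum_k\delta_k^2\le CY$.

Let $\beta_{kl}$ be the scalar coefficient of $G_l$ in $x_k$ under (6). An input that equals $1$ at round $l$ and $0$ elsewhere has total variation $2$. Since $\sum_\ell\kappa_\ell=1$, it produces $|z_i|\le2\eta$ for all $i$, and $z_i=0$ for $i<l$. So

$$
|\beta_{kl}|\le2\eta\,\frac{A_k-A_{l-1}}{A_k}\le\frac{4\eta(k-l+1)}{\sqrt{A_k}}.
$$

Averaging over agents commutes with the common linear update. Hence

$$
x^u_k=\sum_{l=1}^k\beta_{kl}\sum_w(W_k\cdots W_{l+1})_{uw}G^w_l .
$$

Any two quorums share at least $M/2$ agents, each with weight at least $1/M$ in both. So each $W_k$ at least halves the diameter of a family of vectors. As $x_k$ is a convex combination of the $x^u_k$,

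$$
\sqrt{A_k}\,\max_u\|x^u_k-x_k\|\le4\eta\sum_{l=1}^k(k-l+1)2^{-(k-l)}\delta_l .
$$

Young's convolution inequality now gives

$$
E\le256\,\eta^2\sum_l\delta_l^2\le C\eta^2Y. \tag{11}
$$

### Step five: the rates

Insert (10) and (11) into (9). The coefficient of $\mu Y$ is $C\theta+C\theta^2-\frac1{32}$. Fix $\theta$ so small that this is nonpositive. Then

$$
\mathrm{Gap}+\frac{\mathrm{Con}^2}{2\mu}\le\frac{R^2}{\theta\mu A_K}. \tag{12}
$$

Since $\hat x^v\in S^v$ and $\sum_vg^v=0$,

$$
\mathrm{Gap}\ge\frac1M\sum_v\langle g^v,\hat x^v-x^*\rangle=\frac1M\sum_v\langle g^v,\hat x^v-\bar x\rangle\ge-\sigma\,\mathrm{Con}.
$$

With (12), this gives $\mathrm{Con}^2\le2\mu\sigma\,\mathrm{Con}+2R^2/(\theta A_K)$, and hence the consensus bound. The upper bound on $\mathrm{Gap}$ is (12). The lower bound follows from $\mathrm{Gap}\ge-\sigma\,\mathrm{Con}$ and $2\sigma R/K\le\mu\sigma^2+R^2/(\mu K^2)$. ∎

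## C Time analysis

**Cutting an interval by depth.** If one relay is not realized in $(s,t]$ and another is not realized in $(t,t']$, their concatenation is not realized in $(s,t']$. Hence

$$
D(s,t')\le D(s,t)+D(t,t'). \tag{13}
$$

An empty interval has depth $1$. An interval containing one iteration has depth at most $\sqrt2$, as the set of all other agents shows. So $D(s,\cdot)$ is nondecreasing, with jumps smaller than $2$.

For $\Lambda>0$, put $t_0=s$, and let $t_j$ be the first time $t$ with $D(s,t)\ge1+j(\Lambda+2)$. By (13), as long as these times exist,

$$
D(t_i,t_j)>(j-i)\Lambda\qquad(i<j). \tag{14}
$$

**Proof of Theorem 1(b).** Use (14) with the value $\Lambda=\Theta(\log M)$ of Lemma 3. That lemma gives two majorities, which must intersect. So there is an agent $o_j$ that is reached by at least $M/2$ agents in $(t_{j-1},t_j]$ and that reaches a set $U$ of at least $M/2$ agents in $(t_j,t_{j+1}]$.

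Let $U'$ be the set of agents that $o_j$ does not reach in $(t_j,t_{j+2\ell}]$. If $U'$ is nonempty, then $(U,U')$ is not realized in $(t_{j+1},t_{j+2\ell}]$. So $\sqrt2+\sqrt{M/|U'|}>\ell\Lambda$, which gives

$$
|U'|<\frac{4M}{(\ell\Lambda)^2}.
$$

In the same way, this bounds the number of agents that do not reach $o_j$ in $(t_{j-2\ell},t_j]$.

Put $\ell_0=\lceil2\sqrt M/\Lambda\rceil\le M$. For $\ell\ge\ell_0$, both numbers are zero. For $\ell\le\ell_0$, both are at most $M\pi(\ell)/2$, because $\Lambda\ge6\log_22M$. Lemma 2 shows that the run ends by $t_N$, with $N\le4K+C\ell_0\log(2\ell_0)$.

Finally, $1+N(\Lambda+2)\le C(K+\sqrt M)\log M$. Under the hypothesis of the theorem, $t_N$ therefore exists and is at most $t$. ∎

**Proof of Corollary 1.** Let run $i$ have horizon $K_i$ and end at time $T_i$, and put $T_{-1}=0$. By Theorem 1(b), run $0$ ends by $T$. The same theorem and the bound on jumps give $D(T_{i-1},T_i)\le CK_i\log M$.

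If run $i$ is the last to end by $T$, then also $D(T_i,T)\le CK_{i+1}\log M$. Summing with (13) gives $D(T)\le CK_i\log M$. Now apply (4). ∎

**Proof of Corollary 2.** In Lemma 2, take $t_j=3\bar\tau j$, and let every $o_j$ be an agent with the smallest $\tau_v$. An agent with $\tau_v\le3\bar\tau\ell$ reaches $o_j$, and is reached by it, in any $2\ell$ consecutive intervals.

By Markov's inequality, the other agents number at most $M/(27\ell^3)\le M\pi(\ell)/2$. There are none for $\ell_0=\lceil\tau_{\max}/(3\bar\tau)\rceil$. Lemma 2 uses only that time increases along each agent's own iterations, so it also applies to local indices. ∎

## D Proof of the lower bound

**The chain.** Take a relay of cost $D=D(T)$ that is not realized by time $T$. Replace each set $U$ by a subset of size $\lceil|U|/4\rceil$, which at most doubles the cost. Between any two consecutive sets that intersect, insert the complement of their union. That complement has at least $M/4$ agents, so it costs at most $2$.

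We obtain an unrealized relay $(U_1,\dots,U_n)$ of cost at most $4D$ in which consecutive sets are disjoint. Define

$$
(B_1,\dots,B_{2n+1})=(U_1,\dots,U_n,\ U_n^c,\ U_n,\dots,U_1),\qquad\gamma_i=\sqrt{M/|B_i|}.
$$

For $1\le i\le2n$, put $h_i=(\gamma_i^2+\gamma_{i+1}^2)^{1/2}$. Since $\gamma_{n+1}\le2$, the sum $h=\sum_ih_i$ satisfies $h\le2(8D+2)\le20D$.

**The instances.** On $\mathbb R^{2n}$, use the scaled coordinates $\xi_i=x_i/b_i$, where $b_i^2=R^2h_i/h$. Fix a sign $\varsigma\in\{-1,1\}$ and put $F=\sigma R/h$.

- Agents in $B_1$ impose $\xi_1=1$.
- Agents in $B_i$, for $2\le i\le2n$ and $i\ne n+1$, impose $\xi_i=\xi_{i-1}$.
- Agents in $B_{n+1}$ impose $\xi_{n+1}=\varsigma\xi_n$.
- Agents in $B_{2n+1}$ have $f^v=F\gamma_{2n+1}^2\xi_{2n}$. All others have $f^v=0$.

The only feasible point has $\xi^*_i=1$ for $i\le n$ and $\xi^*_i=\varsigma$ for $i>n$. Its norm is $R$, and its objective value is $\varsigma F$.

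Let $\nu_i$ be the $i$th unit vector multiplied by $\xi_i^*/b_i$, and put $\nu_0=\nu_{2n+1}=0$. The vectors

$$
g^v=\varsigma F\sum_{i:\,v\in B_i}\gamma_i^2(\nu_{i-1}-\nu_i)
$$

lie in $\nabla f^v(x^*)+\partial I_{S^v}(x^*)$, and their sum telescopes to zero. Because consecutive $B_i$ are disjoint,

$$
\frac1M\sum_v\|g^v\|^2=F^2\sum_i\frac{h_i^2}{b_i^2}=\sigma^2 .
$$

So both instances satisfy the setup.

**What a span method can form.** We claim the following for $i\le n$ and every iteration $e$ ending by $T$. If a vector available in $e$ has a nonzero coordinate $i$ or $2n+1-i$, then $(U_1,\dots,U_i)$ is realized by iterations $\preceq e$. In particular, coordinates $n$ and $n+1$ are always zero.

The proof is by induction over operations. Linear combinations and messages preserve the claim. Coordinates $1$ and $2n$ are introduced, by a projection and a gradient respectively, at agents of $U_1$.

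The constraints of one agent involve disjoint blocks of coordinates, so its projection acts block by block. For $2\le i\le n$, the block $\{i-1,i\}$ and its mirror image belong to $U_i$. A nonzero output on such a block needs a nonzero input on it. Then $(U_1,\dots,U_{i-1})$ is already realized, and $e$ extends the chain. On the middle block the input is zero, so the output is zero for either sign. This proves the claim.

**The gap.** By the claim, all oracle results are the same for both signs, and so are the outputs. The objectives are also the same, while the optimal values are $\pm F$. The two values of $|\mathrm{Gap}|$ therefore sum to at least $2F\ge2\sigma R/(20D)$.

**Consensus.** Let $\nu'_i=\nu_i$ for $1\le i<n$ and $\nu'_0=\nu'_n=0$. Put

$$
q^v=\sum_{i\le n:\,v\in B_i}\gamma_i^2(\nu'_i-\nu'_{i-1}).
$$

Then $\sum_vq^v=0$ and $\frac1M\sum_v\|q^v\|^2\le h^2/R^2$. Each output lies in $S^v$ and has $\xi_n=0$, so only the constraint $\xi_1=1$ contributes to $\langle q^v,\hat x^v\rangle$. (If $n=1$, no admissible output exists at all.) Therefore

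$$
1=\frac1M\sum_v\langle q^v,\hat x^v\rangle=\frac1M\sum_v\langle q^v,\hat x^v-\bar x\rangle\le\frac hR\,\mathrm{Con}.
$$

This proves Theorem 2. ∎

## E Proof of Proposition 1

In this appendix only, the symbols are those of ASY-DAGP. With $f^v=0$ and no delays, its recursion is

$$
\begin{aligned}
x_{k+1}&=\mathrm P(x_k-Wx_k+\mu g_k),& g_{k+1}&=g_k+\tfrac\rho\mu d_k+\alpha(h_k-g_k),\\
p_{k+1}&=p_k-\eta Qp_k-\eta(1-\gamma)g_k,& h_{k+1}&=\gamma h_k-Qp_k,
\end{aligned}
$$

where $d_k=x_k-Wx_k-x_{k+1}$ and $g_0=h_0=p_0=0$. Write $(Wx)^v=w(x^v-x^{v-1})$ and $(Qx)^v=q(x^v-x^{v-1})$.

Identify $\mathbb R^4$ with $\mathbb C^2$. For $\varepsilon>0$, let $x^v_0=(1,\varepsilon e^{2\pi iv/3})$ and $S^v=\mathbb Cx_0^v$. By symmetry, every variable of agent $v$ has the form $(a,\varepsilon e^{2\pi iv/3}b)$ with $a,b$ independent of $v$. In particular, $x^v_k=t_kx^v_0$. The Laplacian acts on the first coordinate as $0$, and on the second as $\lambda=\sqrt3e^{i\pi/6}$.

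Take transforms $\hat t(s)=\sum_kt_k(1+s)^{-k}$. Eliminating $p$ and $h$ shows that the transform of the projection residual $d_k+\mu g_k$ is $F_0\hat d$ on the first coordinate and $F_1\hat d$ on the second, where

$$
F_0=1+\frac\rho{s+\alpha},\qquad F_1=1+\frac\rho{s+\alpha(1-J)},\qquad J=\frac{\eta q\lambda(1-\gamma)}{(s+\eta q\lambda)(s+1-\gamma)}.
$$

The residual is orthogonal to $S^v$, which means $a+\varepsilon^2b=0$. Solving this equation gives

$$
\hat t(s)=\frac{(1+s)(F_0+\varepsilon^2F_1)}{sF_0+\varepsilon^2(s+w\lambda)F_1}.
$$

As $s\to0$, we have $sF_1\to\rho/c$, where $c=1+\frac\alpha{1-\gamma}+\frac\alpha{\eta q\lambda}$. Put $s=\varepsilon\zeta$ and let $\varepsilon\to0$. Locally uniformly in $\zeta\neq0$, the numerator tends to $1+\rho/\alpha$, and the denominator divided by $\varepsilon$ tends to

$$
\Big(1+\frac\rho\alpha\Big)\zeta+\frac{\rho w\lambda}{c\,\zeta}.
$$

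The argument of $\lambda/c$ lies in $(\pi/6,\pi/3)$, so this limit has a zero with $\operatorname{Re}\zeta>0$. By Hurwitz's theorem, $\hat t$ has a pole with $|1+s|>1$ when $\varepsilon$ is small.

The running averages of $t_k$ are therefore unbounded, since otherwise $t_k=O(k)$ and no such pole could exist. The consensus error of the time averages is $\varepsilon$ times their modulus. ∎

## Lemmas

**Lemma 1 (Confirmations and windows).** *The following hold in a run that all agents finish.*

*(a) For each answer $j$, the rounds $r^u_j$ differ by at most one as $u$ varies, and $p_j<r^u_j\le p_{j+1}+1$.*

*(b) For $j\ge0$, $p_{j+1}+1\le2(p_j+1)$. Hence $A_{p_{j+1}}\le4A_{p_j}$, and $\alpha_k\le8\sqrt{A_{p_j}}$ for $k\in I_j$.*

*(c) Every window has at most $H$ elements. For every $k$ and $\ell\ge1$, at most $CM\pi(\ell)$ windows, counted over all agents, contain $k$ and have at least $\ell$ elements.*

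*Proof.* (a) We first show that

$$
\max_uc^u_k(v)\le\min_uc^u_{k+1}(v)\qquad(1\le k<K). \tag{15}
$$

All these numbers are nonnegative, so suppose $c^u_k(v)=c\ge1$. More than $M/2$ agents held the round-$c$ record of $v$ in their round $k-1$. Every quorum of round $k$ contains one of them. So $s^w_k(v)\ge c$ for all $w$, which gives (15).

By (15), the rounds $r^u_j$ differ by at most one. They exceed $p_j$ because $c^u_k(v)\le k-1$. The answering rule says that $p_{j+1}=\min\{r^v_j,K\}$, which gives the upper bound.

(b) The gate ensures $s^w_{k-1}(v)\ge\lfloor(k-1)/2\rfloor$ for all $w$. So $v$ answers again by round $\min\{2p_j+1,K\}$. For $k\in I_j$, we then have $k+1\le2(p_{j+1}+1)\le4(p_j+1)$, and $\alpha_k\le2(k+1)$.

(c) We claim that at most $3M\pi(\ell)$ agents give no answer in a given stretch of $\ell+2$ consecutive rounds within $[1,K]$.

Let the stretch end at round $b$, and fix an agent $u$. If $v$ is silent throughout, then $c^v_b(v)<b-2-\ell$. By (15), also $c^u_{b-1}(v)<b-2-\ell$. So at least $|N^u_{b-1}|-M/2\ge|N^u_{b-1}|/3$ members of $N^u_{b-1}$ lacked the round-$(b-2-\ell)$ record of $v$ in their round $b-2$. By the gate, each member lacked at most $M\pi(\ell)$ records of that round. Double counting proves the claim.

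For $\ell=\lceil\sqrt M\rceil$, the bound is less than one. Consecutive answers are thus at most $\lceil\sqrt M\rceil+2$ rounds apart, and $|I_j|\le H$.

Now fix $k$ and $i\ge0$, and count the windows that contain $k$ and have $2^i\le d_j<2^{i+1}$. For these, $p_{j-1}\in(k-2^{i+2},k)$. For indices $j$ of equal parity, the values $p_{j-1}$ are at least $2^i$ apart. So each agent has at most $8$ such windows.

If $i\ge4$, an agent with such a window has two consecutive answers at least $2^{i-1}$ rounds apart. It is then silent on one of at most $24$ aligned blocks of $2^{i-2}$ rounds inside $(k-2^{i+2},k+2^{i+1})$. The claim with $\ell=2^{i-3}$ bounds the count by $CM\pi(2^i)$. For $i\le3$, this bound is trivial. Summing over all $i$ with $2^{i+2}>\ell$ proves (c). ∎

**Lemma 2 (Progress of the rounds).** *For each integer $\ell_0\ge1$ there is $N\le4K+C\ell_0\log(2\ell_0)$ with the following property. Let $t_0<\dots<t_N$ be times and $o_1,\dots,o_{N-1}$ agents. Suppose that every agent starts by its first iteration after $t_0$. Suppose also that, whenever the indices are in range:*

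- *$o_j$ reaches all but at most $M\pi(\ell)/2$ agents in $(t_j,t_{j+2\ell}]$;*
- *$o_j$ is reached by all but at most $M\pi(\ell)/2$ agents in $(t_{j-2\ell},t_j]$;*
- *for $\ell=\ell_0$, there are no exceptions in either statement.*

*Then all agents finish round $K$ by time $t_N$.*

*Proof.* Let $\operatorname{len}(k)$ be the number of binary digits of $k$, with $\operatorname{len}(0)=0$. Put

$$
b_k=1+4k+4\ell_0\operatorname{len}(\min\{k,2\ell_0\}),\qquad N=b_K+2\ell_0 .
$$

Then $b_k-b_{k-\ell}\ge4\ell$. For $k\ge1$, also $b_k-b_{\lfloor k/2\rfloor}\ge4\ell_0$.

A gate stays open when more records are held. So an agent that obtains the store of an agent that has finished round $k$ finishes round $k$ in that iteration at the latest. Round $0$ is finished in any iteration after $t_0$.

We show by induction on $k\ge1$ that $o_{b_k}$ finishes round $k$ by time $t_{b_k}$. Let $1\le\ell\le k$. All but $M\pi(\ell)/2$ agents are reached by $o_{b_{k-\ell}}$, and so finish round $k-\ell$, by time $t_{b_{k-\ell}+2\ell}\le t_{b_k-2\ell}$. All but $M\pi(\ell)/2$ agents reach $o_{b_k}$ in $(t_{b_k-2\ell},t_{b_k}]$. So $o_{b_k}$ lacks at most $M\pi(\ell)$ records of round $k-\ell$.

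The same argument with $\ell_0$ shows that it holds all records of round $\lfloor k/2\rfloor$. It also holds a record of round $k-1$, so its earlier gates are open. This completes the induction.

Finally, $o_{b_K}$ reaches every agent in $(t_{b_K},t_N]$. ∎

**Lemma 3 (From sets to single agents).** *Let $n=\lceil36\log_2M\rceil$ and $\Lambda=14(n+1)+1$. In any interval of depth at least $\Lambda$, more than $M/2$ agents each reach at least $M/2$ agents. Likewise, more than $M/2$ agents are each reached by at least $M/2$ agents.*

*Proof.* Put $a=M/36$. By (14), the interval contains $n+1$ consecutive pieces of depth greater than $12$. Each piece therefore has this property:

$(*)$ For any sets $X,X'$ of at least $a$ agents each, some member of $X$ reaches some member of $X'$.

For each agent $u$ we maintain a set $Z_u$, initially $\{u\}$, consisting of $u$ and agents that $u$ has already reached. Call $u$ *active* while $|Z_u|<a$. The *load* of $v$ is $\sum_{u:\,v\in Z_u}1/|Z_u|$. The loads sum to $M$, and we keep each of them below $7$.

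In each of the first $n$ pieces, give every agent a counter equal to its load, and process the active agents one at a time. Agent $u$ *succeeds* if, in this piece, members of $Z_u$ reach at least $|Z_u|$ agents outside $Z_u$ whose counters are below $6$. In that case, choose exactly $|Z_u|$ of them, raise each of their counters by $1/(2|Z_u|)$, and add them to $Z_u$. Otherwise $u$ *fails*.

The counters stay below $7$ and bound the new loads. They sum to at most $3M/2$. So the set $O$ of agents whose final counter is at least $6$ has $|O|\le M/4$. If $u$ fails, the members of $Z_u$ reach fewer than $2|Z_u|$ agents outside $O$.

We claim that at most $14a$ agents fail in a piece. Suppose otherwise, and build a set $X$ starting from the empty set. While $|X|<a$,

$$
\sum_{u\text{ fails}}\frac{|Z_u\cap X|}{|Z_u|}\le7|X|<7a .
$$

So some failing $u$ has more than half of $Z_u$ outside $X$. Add $Z_u$ to $X$ and repeat.

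At the end, $a\le|X|<2a$, and the chosen sets have total size at most $2|X|$. The members of $X$ therefore reach at most $|O|+4|X|<17a$ agents. This leaves more than $a$ agents unreached, contrary to $(*)$.

A success doubles $Z_u$, so there are at most $M\log_2M$ successes in all. If more than $15a$ agents were still active after $n$ pieces, each piece would have had more than $a$ successes. That is impossible, since $na\ge M\log_2M$.

Hence at least $21a>M/2$ agents have $|Z_u|\ge a$. By $(*)$ in the last piece, each of them reaches more than $M-a$ agents.

The second statement follows by going through the pieces backward with all directions reversed, which preserves $(*)$. ∎
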